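# A Direct Proof of a Total Unimodularity Condition for Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Shylo and Schaefer showed that the constraint matrix of a stochastic program on a finite scenario tree is totally unimodular if its root block is totally unimodular and each remaining block satisfies a signing condition. We give a short, self-contained proof that examines a single node of the tree and uses only the adjugate identity and parity.

*Keywords:* Total unimodularity; Multistage stochastic programming; Scenario tree; Adjugate matrix

## 1. Introduction

We study when the extensive form of a multistage stochastic program (MSP) with finitely many scenarios has a totally unimodular (TU) constraint matrix. For such a program with integral right-hand sides, every vertex of the linear relaxation is integral [3].

Kong et al. [5] treated two stages and introduced total unimodularity with respect to a vector. Sun et al. [8] carried this approach to any number of stages. Their main result [8, Theorem 3], restated as Theorem 1 below, requires the root block to be TU and every other block to be TU with respect to each vector in a specified family.

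Their proof, the only earlier one we know, has three steps. It first applies the necessity half of Ghouila-Houri's theorem [2] to partition the root columns. It then extends this partition over the tree by induction on the stages. Finally, it applies the sufficiency half to return from partitions to determinants. The induction is short because the work lies in the other two steps. The usual proof of necessity rests on the Hoffman–Kruskal theorem [3], and that of sufficiency on a second induction, over the order of a submatrix.

Section 3 replaces all three steps by one argument, not much longer than the usual proof of the last step alone. It needs neither half of Ghouila-Houri's theorem, no polyhedral theory, and no construction over the tree. Section 4 shows that Theorem 1 contains the sufficiency half as a special case, so any proof from the definitions must establish at least that much.

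Taking a smallest violating submatrix and applying parity to a column of its adjugate is a classical device. We borrow it from the textbook proof of Ghouila-Houri's theorem [6, Section 5.4], [7, Section III.1.2]; see also Camion [1] on such submatrices. The step we add is to let a *row* of the adjugate select the vector to which the hypothesis is applied. This confines the contradiction to one node.

## 2. Preliminaries

We use the notation of [8]. The scenario tree has a finite node set $\mathcal N$ and root $1$. Node $k$ has level $\rho(k)$, set of children $\Phi(k)$ and, if $k\ne1$, parent $\alpha(k)$. The constraints of the extensive form, apart from nonnegativity and integrality, are

$$
W^1x_1\ge h^1,\qquad T^kx_{\alpha(k)}+W^kx_k\ge h^k\quad (k\in\mathcal N\setminus\{1\}), \tag{1}
$$

where all $W^k$ and $T^k$ are $m\times n$ matrices. Write $\Lambda$ for the coefficient matrix of (1). The columns of $x_k$ and the rows with right-hand side $h^k$ are said to *belong to* $k$. Thus a row belonging to $k$ can be nonzero only in columns belonging to $k$ or its parent.

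Let $A^k$ consist of $W^k$ stacked above the matrices $T^{k'}$, $k'\in\Phi(k)$. The columns of $\Lambda$ belonging to $k$ form $A^k$ padded with zero rows.

**Definition 1.** A matrix is *TU* if all its minors lie in $\{0,\pm1\}$. An MSP is *TU* if $\Lambda$ is.

A *signing* of a set $J$ of columns is a $\{0,\pm1\}$ vector whose support is exactly $J$. Signings encode the partitions of $J$ into two parts.

**Definition 2** (Kong et al. [5], for a single matrix). Let $v$ be a $\{0,\pm1\}$ vector indexed by the rows of $A$. Then $\{A\}$ is $TU(v)$ if every set of columns has a signing $s$ such that, in each row $\ell$, the entry $(As)_\ell$ lies in $\{0,1\}$, $\{0,\pm1\}$ or $\{0,-1\}$ according as $v_\ell$ is $-1$, $0$ or $1$.

For such a signing, $As+v$ is a $\{0,\pm1\}$ vector.

The entries of the adjugate $\operatorname{adj}B$ of a square matrix $B$ are, up to sign, the minors obtained by deleting one row and one column. The only fact about determinants that we need is

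$$
B\,(\operatorname{adj}B)=(\operatorname{adj}B)\,B=(\det B)\,I .
$$

We write $e_i$ for the $i$th unit vector.

## 3. Total Unimodularity of Multistage Stochastic Programs

**Theorem 1** (Sun et al. [8, Theorem 3]). *Suppose that*

*(i) $A^1$ is TU, and*

*(ii) $\{A^k\}$ is $TU(v)$ whenever $k\in\mathcal N\setminus\{1\}$ and $v\in\{0,\pm1\}^m\times\{0\}^{|\Phi(k)|m}$.*

*Then the MSP is TU.*

*Proof.* The entries of $\Lambda$ lie in $\{0,\pm1\}$, by (i) and by (ii) applied to single columns. Suppose $\Lambda$ is not TU, and let $B$ be a smallest square submatrix whose determinant $d$ satisfies $|d|\ge2$. Then $\operatorname{adj}B$ is a nonsingular $\{0,\pm1\}$ matrix. Choose a column $j$ of $B$ whose node $k$ has the largest level. By (i), $k\neq1$. Choose $i$ with $(\operatorname{adj}B)_{ji}\ne0$, and let $u^\top$ be row $j$ and $y$ be column $i$ of $\operatorname{adj}B$. Then

$$
u^\top B=d\,e_j^\top,\qquad By=d\,e_i,\qquad y_j\neq0. \tag{2}
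$$

Obtain $z$ from $y$ by setting to zero the entries that do not belong to $k$. No column of $B$ belongs to a child of $k$, so $Bz$ agrees with $By=d\,e_i$ in the rows belonging to children of $k$. In all other rows not belonging to $k$, it vanishes. Hence, outside the rows of $k$, the vector $Bz$ can be odd only in row $i$, and only if $d$ is odd.

Put $v_\ell=\pm1$ in the rows of $k$ where $Bz$ is odd, and $v_\ell=0$ in the other rows of $B$. Choose the signs so that the nonzero products $u_\ell v_\ell$ alternate, which gives $|u^\top v|\le1$. By (ii), with $v$ padded by zeros, the support of $z$ has a signing $s$ for which $r=Bs+v$ is a $\{0,\pm1\}$ vector. Since $s\equiv z\pmod 2$, we have $r\equiv Bz+v \pmod 2$. Every even entry of $r$ is zero, so $r\in\{0,\pm e_i\}$, and $r=0$ if $d$ is even. As $s_j=\pm1$, (2) yields

$$
|d|=|u^\top Bs|=|u^\top r-u^\top v|\le|r_i|+1\le2 .
$$

Thus $d=\pm2$. But then $r=0$, and the same inequality gives $|d|\le1$, a contradiction. $\square$

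**Remark 1.** Once $B$ is chosen, condition (ii) is invoked for one node, one set of columns and one vector $v$. Condition (i) serves only to exclude $k=1$, so the root columns are never partitioned.

## 4. Applications of the Theorem

### 4.1. Ghouila-Houri's Partition Criterion

**Corollary 1** (Ghouila-Houri [2], sufficiency). *A matrix $M$ is TU if every set of its columns has a signing $s$ for which $Ms$ is a $\{0,\pm1\}$ vector.*

*Proof.* Let the tree be the path $1,2,3$. Set $T^3=M$ and let all other matrices in (1) be zero. Then $A^1=0$ is TU. Since $W^2=W^3=0$, condition (ii) reduces to the hypothesis on $M$. By Theorem 1, $\Lambda$ is TU, and so is its submatrix $M$. $\square$

**Remark 2.** Theorem 5 and Proposition 2 of [8] are proved there by exhibiting partitions, and they use only this half of Ghouila-Houri's theorem. Those proofs can therefore be completed by Corollary 1.

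### 4.2. Sparse Recourse and Lot Sizing

**Corollary 2.** *Suppose that $A^1$ is TU. Suppose also that, for all $k\ne1$ and $k'\in\Phi(k)$, the matrices $W^k$ and $T^{k'}$ have entries in $\{0,\pm1\}$, no column of $W^k$ has two nonzeros, and no row of $T^{k'}$ has two nonzeros. Then the MSP is TU.*

*Proof.* Fix $k\ne1$, a set $J$ of columns of $A^k$, and a vector $v$ as in (ii). The rows of $W^k$ have disjoint supports. We may therefore sign $J$ so that the nonzero terms of each sum $(W^ks)_\ell$ alternate, beginning with $-v_\ell$ when $v_\ell\neq0$. Each entry of $T^{k'}s$ has at most one nonzero term. Hence (ii) holds. $\square$

**Remark 3.** In the version we consulted, [8, Corollary 2] restricts the rows of the recourse matrices rather than their columns. That is not enough. With two nodes, $W^1=0$, $T^2=(1,-1)^\top$ and $W^2=(1,1)^\top$, the block $A^1$ is TU but $\det[\,T^2\ \ W^2\,]=2$. This does not affect Theorem 1.

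As an example, take the lot-sizing model of Huang [4], which is shown to be TU in [8, Section 4.1]. With production $q_k$, shortage $b_k$, inventory $I_k$, demand $\delta_k$ and a fixed initial inventory, its balance constraints are

$$
I_{\alpha(k)}+q_k+b_k-I_k\ge\delta_k .
$$

Here $W^k=(1,1,-1)$ and $T^k=(0,0,1)$. Appending unit rows preserves total unimodularity, so $A^1$ is TU and Corollary 2 applies. For the same reason, upper bounds on individual variables may be added.
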